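\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.5in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\hnn}{\textsc{HNN}}
\newcommand{\cbnn}{\textsc{CBNN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\tmo}{\tilde{\mathcal{O}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\hy}{\hat{\bs{y}}}

\title{A Short Analysis of Hierarchical Nearest Neighbour\\
for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit \hnn, the algorithm of Pasteris, Hicks and
Mavroudis for adversarial contextual bandits in metric spaces. Its loss
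bound, which allows any set of contexts to be held out as a margin, was
originally derived through twenty-one lemmas. We derive it through three
short ones, replacing the explicit construction of a comparator policy by an
extremal choice and a single exchange step. The resulting bound is slightly
stronger: an additive term and a free parameter both disappear.
\end{abstract}

\section{Introduction}

We study bandit problems in which every trial comes with a context from a
metric space, and both contexts and losses may be chosen adversarially.
Pasteris, Hicks and Mavroudis approached this setting with the algorithm
\cbnn\ \cite{NN}. It is given a tree on the trials, one vertex at a time, and
its regret against a policy is governed by the number of edges across which
that policy changes action. In \cite{HNN} the same authors introduced \hnn,
which feeds \cbnn\ a tree built by \emph{hierarchical} nearest neighbour
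search. Their main result \cite[Theorem 5.1]{HNN} bounds its loss in terms of
a packing number, computed after an arbitrary set of trials, the
\emph{margin}, has been held out.

We give a much shorter proof of this result. We keep the plan of \cite{HNN},
which is to apply the guarantee of \cbnn\ to a surrogate policy. That
guarantee involves no metric and no margin. It is the only result quoted in
our proof of the loss bound, and it is equally a black box in \cite{HNN}. What
changes is how the surrogate is obtained and analysed, as we explain in
Section~\ref{issue}.

The two properties of the tree that we need, separation within a level and
geometric decay of edge lengths, are both in \cite{HNN}, and we rederive them.
So is the idea of comparing the scale of a trial's level with its distance to
a differently labelled trial. Such trees are familiar from navigating nets
\cite{KL} and cover trees \cite{BKL}, and \cite{HNN} credits Slivkins
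\cite{Sli} as an inspiration for its insertion rule. Level-by-level analysis
of prunings of a hierarchical net appears, for online learning with full
information, in Kuzborskij and Cesa-Bianchi \cite{KC}. Exchange arguments are
of course standard; our contribution is the particular one in
Definition~\ref{surrogate} and Lemma~\ref{exchange}.

A journal version \cite{TMLR} of \cite{HNN} has appeared, of which we have
seen only the abstract. All comparisons and theorem numbers therefore refer to
the arXiv version, whose proof is the only earlier one known to us.

\section{The Issue with the Comparator}\label{issue}

An example shows why a surrogate is needed. On the real line, let the first
two contexts be $0$ and $1$, and let the other $T-2$, which form the margin,
be distinct points of $[1/2,\,1/2+2^{-T}]$. Let the comparator policy
alternate between two actions. The tree built by \hnn\ is the path
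$1,2,\dots,T$, so the comparator changes action across every edge and the
guarantee of \cbnn\ against it is useless. However, on a margin trial the loss
bound charges for the worst action that the comparator takes nearby. We may
therefore use any of these actions there, and in the example this leaves a
policy that changes action only once.

So the task is to choose a permitted action on each trial with few changes
along the tree. In \cite{HNN} this is done by a four-case recursion. One must
then prove that its actions are permitted outside an exceptional set, bound
that set, locate the changes, and count them by a packing argument that spans
different levels.

We instead take the best policy among those that use only permitted actions,
so that there is nothing to verify and there is no exceptional set. Optimality
forces every change of action to occur close to a differently labelled trial
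outside the margin. The changes on any one level then already form a packing.

\section{Problem Description}

The game is that of \cite{HNN}. There are $T\geq2$ trials and $K\geq2$
actions, and we write $[n]:=\{1,\dots,n\}$. Before play begins, Nature fixes a
metric $\bs{\Delta}\in[0,1]^{T\times T}$ on $[T]$, where $\Delta_{s,t}$ is the
distance between the contexts of trials $s$ and $t$. As in \cite{HNN},
distinct trials are at positive distance. Also before play, each loss
$\ell_{t,a}\in[0,1]$ is drawn from a distribution of Nature's choosing, which
may be a point mass. Trial $t$ has three steps:
\begin{enumerate}
\item Learner gains access to the distances $\Delta_{s,t}$ for $s\leq t$.
\item Learner plays some $a_t\in[K]$.
\item Learner observes and incurs $\ell_{t,a_t}$.
\end{enumerate}
A \emph{policy} is an element of $[K]^T$. The notation $\tmo$ hides factors
polylogarithmic in $T$ and $K$.

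\section{The Algorithm}

We recall \hnn, whose parameters are $c\geq1$ and $\rho>0$. A member $s$ of a
set $\mathcal{H}$ of trials is a \emph{$c$-nearest neighbour} of $t$ in
$\mathcal{H}$ if $\Delta_{s,t}\leq c\Delta_{r,t}$ for all $r\in\mathcal{H}$.
Each trial $t$ receives a \emph{level} $d_t$ and, if $t>1$, a \emph{parent}
$p_t$. We set $d_1:=0$ and let \cbnn, with parameter $\rho$, play the first
trial. A trial $t>1$ is handled as follows:
\begin{enumerate}
\item For each level $d\geq0$ that is occupied so far, find a $c$-nearest
neighbour $s_d$ of $t$ in $\{s<t\mid d_s=d\}$.
\item Let $\delta$ be the largest such $d$ with $\Delta_{s_d,t}\leq2^{-d}$.
\item Set $p_t:=s_\delta$ and $d_t:=\delta+1$.
\item Pass $p_t$ to \cbnn, play the action it returns, and report the loss to
it.
\end{enumerate}
Level $0$ always qualifies in the second step, so $\delta$ exists. The parents
form a tree rooted at $1$, which is built from the distances without reference
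to the losses. Every $t>1$ satisfies
\begin{equation}\label{edge}
p_t<t,\qquad d_{p_t}=d_t-1,\qquad \Delta_{t,p_t}\leq2\cdot2^{-d_t}.
\end{equation}

A \emph{switch} of a policy $\bs{w}$ is a trial $t>1$ with
$w_t\neq w_{p_t}$. The guarantee of \cbnn\ is the following.

\begin{theorem}[{\cite[Theorem 3.3]{NN}}]\label{cbnn}
Fix in advance any parents $p_t\in[t-1]$ and any losses in $[0,1]$. For every
policy $\bs{w}$, if $n$ is its number of switches then the actions of \cbnn\
satisfy
\[
\sum_{t\in[T]}\E[\ell_{t,a_t}]\leq\sum_{t\in[T]}\ell_{t,w_t}
+\tmo\left(\left(\rho+\frac{1+n}{\rho}\right)\sqrt{KT}\right).
\]
\cbnn\ takes $\bo(\ln(T)^2\ln(K))$ time per trial.
\end{theorem}

The trees that \cbnn\ stores gain $\bo(\ln(K))$ constant-size vertices per
trial \cite[Section 4]{NN}, so it uses $\bo(T\ln(K))$ space.

For the first step we may keep each level in the structure of Cole and
Gottlieb \cite{CG} (navigating nets play this role in \cite{HNN}). For fixed
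$c>1$ and bounded doubling dimension, it stores $n$ points in $\bo(n)$ space
and performs an insertion or a $c$-nearest neighbour query in $\bo(\ln(n))$
time.

\section{Performance}

Fix a policy $\bs{y}$ and a \emph{margin} $\M\subseteq[T]$ such that $\bs{y}$
takes at least two values outside $\M$. Neither is known to the algorithm. For
each trial $t$ let
\begin{align*}
\gamma_t&:=\min\{\Delta_{s,t}\mid s\notin\M,\ y_s\neq y_t\},
&\theta_t&:=\min\{\Delta_{s,t}\mid s\notin\M\},\\
\Y_t&:=\{y_s\mid s\in[T],\ \Delta_{s,t}\leq\theta_t\},
&\mu_t&:=\max\{\E[\ell_{t,a}]\mid a\in\Y_t\}.
\end{align*}
We always have $y_t\in\Y_t$, and $\Y_t=\{y_t\}$ when $t\notin\M$. Let
$\Omega:=\min_t\gamma_t$ and $\Lambda:=\min_{s\neq t}\Delta_{s,t}$. Finally,
let $\Psi$ be the largest size of a set of trials in which any two distinct
members $s,t$ satisfy
\[
\Delta_{s,t}>\frac{\min(\gamma_s,\gamma_t)}{12c}.
\]

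\begin{theorem}\label{main}
For every such $\bs{y}$ and $\M$, the actions of \hnn\ satisfy
\[
\sum_{t\in[T]}\E[\ell_{t,a_t}]\leq\sum_{t\in[T]}\mu_t
+\tmo\left(\left(\rho+\frac{\Psi\log_2(12/\Omega)}{\rho}\right)
\sqrt{KT}\right).
\]
The time per trial is $\tmo(T)$. For fixed $c>1$ and bounded doubling
dimension it is also $\bo(\ln(T/\Lambda)^2\ln(K))$. The space used is
$\bo(T\ln(K))$.
\end{theorem}

Let us check that this contains \cite[Theorem 5.1]{HNN}. That theorem has a
free parameter $\phi\in(0,1)$. It defines $\Y_t$ with radius $\lambda\theta_t$
in place of $\theta_t$, and $\Psi$ with a factor $z$ in place of $1/(12c)$,
where its constants simplify to
\[
\lambda=\frac{2(1+\phi)}{1-\phi}>2,\qquad
z=\frac{\phi}{8c(2+\phi)}<\frac{1}{24c}.
\]
A larger radius can only increase $\mu_t$, and a smaller factor can only
increase $\Psi$. Theorem~\ref{main} therefore gives the bound of \cite{HNN}
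for every $\phi$ at once, and without its additive term
$\Psi\ln(1/\Omega)^2$.

In this comparison we read the printed statement of \cite{HNN} as its proof
requires. The running times are per trial. The minus sign after $\rho$ is a
plus, as in Theorem~\ref{cbnn}. The factor $\ln(1/\Omega)$ stands for
$\max(1,\ln(1/\Omega))$, since otherwise the bound fails when all distances
equal $1$.

\section{When in Euclidean Space}

The same argument recovers the euclidean bound \cite[Theorem 6.1]{HNN}. Let
the dimension $D$ be a constant and let $\B(v,r)\subseteq\mathbb{R}^D$ be the
closed ball with centre $v$ and radius $r$. Suppose that
$\Delta_{s,t}=\|x_s-x_t\|$ for contexts $x_1,\dots,x_T\in\B(0,1/2)$. Fix a
function $\tilde{y}:\B(0,1/2)\to[K]$. Its \emph{decision boundary} is the set
of points at which it is not locally constant.

\begin{theorem}\label{euclid}
Let $C>0$, $\xi>1$ and $c\geq1$ be constants. Suppose that $N\geq1$ balls
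$\B(v_i,r_i)$, each with $r_i\geq T^{-C}$, cover the decision boundary. Let
$\M:=\{t\mid x_t\in\bigcup_i\B(v_i,\xi r_i)\}$. Then the actions of \hnn\
satisfy
\[
\sum_{t\in[T]}\E[\ell_{t,a_t}]\leq
\sum_{t\notin\M}\E[\ell_{t,\tilde{y}(x_t)}]+|\M|
+\tmo\left(\left(\rho+\frac{N}{\rho}\right)\sqrt{KT}\right).
\]
\end{theorem}

\section{Proof of Theorem \ref{main}}

\begin{lemma}\label{separation}
If $s<t$ are both on level $d$ then $\Delta_{s,t}>2^{-d}/c$.
\end{lemma}

\begin{proof}
On trial $t$, level $d$ already contained $s$ and yet $\delta=d-1$. Hence
$2^{-d}<\Delta_{s_d,t}\leq c\Delta_{s,t}$.
\end{proof}

\begin{definition}\label{surrogate}
Call a policy $\bs{w}$ \emph{admissible} if $w_t\in\Y_t$ for all $t$; for
instance, $\bs{y}$ is admissible. The \emph{cost} of a policy is the sum of
the trial numbers of its switches. Let $\hy$ be an admissible policy of least
cost.
\end{definition}

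\begin{lemma}\label{exchange}
Every switch $t$ of $\hy$ satisfies $\gamma_t<12\cdot2^{-d_t}$.
\end{lemma}

\begin{proof}
Overwrite $\hy$ with the single action $y_t$ on $p_t$ and all its descendants.
This removes the switch $t$, and the only switch it can create is $p_t<t$. The
cost falls, so the new policy is not admissible. That is, some $s$ in the
subtree rooted at $p_t$ has $y_t\notin\Y_s$.

Choose $q\notin\M$ with $\Delta_{q,s}=\theta_s$, so that $y_q\in\Y_s$. Since
$y_t\notin\Y_s$, we have both $y_q\neq y_t$ and $\Delta_{s,t}>\theta_s$.
Therefore
\[
\gamma_t\leq\Delta_{q,t}\leq\theta_s+\Delta_{s,t}<2\Delta_{s,t}.
\]
Walking from $t$ up to $p_t$ and then down to $s$, and applying \eqref{edge}
to each edge, gives
\[
\Delta_{s,t}\leq2\cdot2^{-d_t}+\left(2+1+\tfrac12+\cdots\right)2^{-d_t}
=6\cdot2^{-d_t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{count}
The policy $\hy$ has at most $\Psi\log_2(12/\Omega)$ switches.
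\end{lemma}

\begin{proof}
By Lemmas \ref{separation} and \ref{exchange}, distinct switches $s,t$ on the
same level $d$ satisfy $\Delta_{s,t}>2^{-d}/c>\gamma_t/(12c)$. So each level
holds at most $\Psi$ switches. By Lemma~\ref{exchange}, a level $d$ holding a
switch has $\Omega<12\cdot2^{-d}$, so $1\leq d<\log_2(12/\Omega)$.
\end{proof}

Neither the tree nor $\hy$ depends on the losses drawn. We may thus condition
on the losses, apply Theorem~\ref{cbnn} to $\hy$, and take expectations.
Admissibility gives $\E[\ell_{t,\hat{y}_t}]\leq\mu_t$ for every $t$, and
Lemma~\ref{count} gives $1+n\leq2\Psi\log_2(12/\Omega)$. This proves the loss
bound.

The resources are accounted for much as in \cite{HNN}. The levels partition
the earlier trials, so exhaustive search finds all the $s_d$ in $\bo(T)$ time.
By \eqref{edge}, every $t>1$ has $\Lambda\leq2\cdot2^{-d_t}$, so there are at
most $2+\log_2(1/\Lambda)$ levels. With the structure of \cite{CG}, a trial
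needs one query per level and one insertion, which take
$\bo(\ln(2/\Lambda)\ln(T))$ time in total. Both methods use $\bo(T)$ space.
Adding the time and space of \cbnn\ completes the proof.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{euclid}}

Set $y_t:=\tilde{y}(x_t)$. Losses lie in $[0,1]$, so by Theorem~\ref{cbnn} it
suffices to find a policy, not depending on the losses, that agrees with
$\bs{y}$ outside $\M$ and has $\bo(N\ln(T))$ switches. If $\bs{y}$ takes at
most one value outside $\M$ then a constant policy will do. Otherwise we take
$\hy$, which agrees with $\bs{y}$ outside $\M$ because it is admissible.

\begin{lemma}\label{near}
If $t$ is a switch of $\hy$ on level $d$, then $2^d<12T^C/(\xi-1)$ and there
is some $i\in[N]$ with $\|x_t-v_i\|<12\cdot2^{-d}\xi/(\xi-1)$.
\end{lemma}

\begin{proof}
Lemma~\ref{exchange} provides $q\notin\M$ with $y_q\neq y_t$ and
$\|x_q-x_t\|<12\cdot2^{-d}$. The segment from $x_t$ to $x_q$ is connected and
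$\tilde{y}$ is not constant on it, so it contains a point $b$ of the decision
boundary. Choose $i$ with $b\in\B(v_i,r_i)$. As $x_q\notin\B(v_i,\xi r_i)$,
\[
(\xi-1)r_i<\|x_q-b\|<12\cdot2^{-d}.
\]
The first claim now follows from $r_i\geq T^{-C}$, and the second from
$\|x_t-v_i\|\leq\|x_t-b\|+r_i<12\cdot2^{-d}+r_i$.
\end{proof}

Lemma~\ref{near} assigns each switch to one of $\bo(N\ln(T))$ pairs $(i,d)$.
The contexts assigned to a given pair lie in a ball of radius
$12\cdot2^{-d}\xi/(\xi-1)$ and, by Lemma~\ref{separation}, are more than
$2^{-d}/c$ apart. Comparing volumes, there are at most
$(1+24c\xi/(\xi-1))^D$ of them, which is a constant.
\hfill$\blacksquare$

\end{document}
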